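# A randomized fixed memory method with dimension-free superlinear convergence under singular value decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank reduction fixes the storage of Broyden's method, but its superlinear convergence theorems assume that the discarded singular values vanish with the steps. We show that another method keeps superlinear convergence with fixed memory, uniformly in the dimension. Let $F'$ be Lipschitz, bounded and uniformly invertible, with known constants, on a large enough ball around the initial point. Let the singular values of $F'(x)-I$ be bounded there by a sequence tending to zero. We consider a finite difference Newton iteration whose inner solver is the conjugate gradient squared (CGS) method with a complex Gaussian shadow vector. It stores 18 real vectors and a fixed number of scalars. In exact arithmetic, it reaches a residual $\varepsilon$ after $o(\log(1/\varepsilon))$ expected evaluations of $F$, with an explicit bound independent of the dimension. For algebraic or exponential decay, this bound is optimal in the worst case, up to a constant factor as $\varepsilon\to0$, even among methods with unlimited memory. The main step is an a priori residual bound for randomized CGS, valid for every nonsingular real matrix.

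**Keywords:** Large nonlinear systems; Limited memory methods; Singular values; Conjugate gradient squared; Superlinear convergence

**AMS Classification 2010:** 65H10; 65F10; 65Y20

## 1. Introduction

We want to solve

$$F(x)=0,\qquad F:\mathcal D\subset\mathbb R^n\to\mathbb R^n, \tag{1}$$

from values of $F$, when $n$ is so large that only a few vectors can be stored. Norms are Euclidean. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\dots$, with $\sigma_j=0$ for $j>n$. We use the following assumptions, where $\mu,\Lambda,\gamma>0$ and $\tau_1\ge\tau_2\ge\dots\ge0$.

- **(A1)** $F$ is continuously differentiable on the open convex set $\mathcal D$, and for $x,y\in\mathcal D$ and $v\in\mathbb R^n$,
$$\mu\|v\|\le\|F'(x)v\|\le\Lambda\|v\|,\qquad \|F'(x)-F'(y)\|\le\gamma\|x-y\|.$$
- **(A2)** $\mathcal D$ contains the closed ball with center $x_0$ and radius $3\|F(x_0)\|/\mu$.
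- **(A3)** $\sigma_j(F'(x)-I)\le\mu\tau_j$ for all $j$ and all $x\in\mathcal D$.

Assumptions (A1) and (A2) hold for $x_0$ near a nonsingular root of a mapping with Lipschitz Jacobian. If $\mathcal D=\mathbb R^n$, every $x_0$ is allowed. Assumption (A3), with $\tau_j\to0$ independently of $n$, describes discretizations of compact perturbations of the identity. An initial matrix $B_0\ne I$ is handled by considering $B_0^{-1}F$.

Broyden's method [1] replaces the Jacobian in Newton's method by $B_k=I+Q_k$, where the update matrix $Q_k$ gains one rank-one term per iteration. It converges locally and superlinearly [2]. This remains true in Hilbert space when the initial Jacobian error is small and compact [3, 4], and explicit rates are given in [3, 5]. For affine systems, Moret [6] proved a bound which implies that $m$ steps of GMRES multiply the residual norm by at most $\tau_1\cdots\tau_m$. The storage of both methods grows with the number of steps.

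The Broyden rank reduction method [7] limits the rank of $Q_k$ to $p$ by truncating its singular value decomposition. Ouarit, Souissi and Ziani [8] choose the retained rank by a relative threshold. Their superlinear convergence theorem requires the discarded matrix to be $O(\|x_{k+1}-x_k\|)$, which their algorithm does not enforce. In [9], such a condition is enforced by letting the memory grow. There is a natural obstacle: by the Eckart–Young theorem, $I+Q$ with $\operatorname{rank}Q\le p$ is at distance at least $\sigma_{p+1}(F'(x)-I)$ from the Jacobian. This leaves the question behind rank reduction. *Can a method with fixed memory have the dimension-free superlinear rate of a method with full memory?*

Some related results are known. Conjugate gradients have this property for positive definite linear problems [10], and hence also when products with the transpose are available. Values of $F$ do not supply these products. For minimization, [11] gives a rate that depends on the memory size. Sketched Krylov methods [12], run in two passes [13], keep few long vectors, but their sketches and small matrices grow with the number of steps.

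We answer the question positively under (A1)–(A3), in exact arithmetic and for the expected number of evaluations. The method uses no update matrix, and its parts are classical: inexact Newton steps [14], a damping rule of the type in [15], and Sonneveld's CGS method [16]. Random shadow vectors are known to prevent exact breakdown [17], and their effect on convergence was studied through a statistical model in [18]. We know of no earlier a priori convergence rate for CGS on general nonsymmetric matrices.

Our analysis rests on the observation that a CGS residual, suitably normalized, is the logarithmic gradient of a ratio of Hankel determinants with respect to the shadow vector. We combine it with two older ideas. These are Hankel determinant estimates, which go back to Pólya [19], and the comparison of a polynomial with its gradient by rotating a Gaussian pair, as in Kane [20].

Section 2 gives the method, its convergence theorems and a lower bound. Section 3 works out three examples.

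## 2. The proposed method

A standard complex Gaussian vector $w$ has independent entries whose real and imaginary parts are independent $N(0,1/2)$ variables. Transposes are taken without conjugation.

For a real system $Az=b$, the CGS method with shadow vector $w$ starts from $z_0=0$, $r_0=u_0=p_0=b$ and $\rho_0=w^Tb$. One step is

$$
\begin{aligned}
\alpha_j&=\rho_j/(w^TAp_j), & q_j&=u_j-\alpha_jAp_j,\\
z_{j+1}&=z_j+\alpha_j(u_j+q_j), & r_{j+1}&=r_j-\alpha_jA(u_j+q_j),\\
\rho_{j+1}&=w^Tr_{j+1}, & \beta_j&=\rho_{j+1}/\rho_j,\\
u_{j+1}&=r_{j+1}+\beta_jq_j, & p_{j+1}&=u_{j+1}+\beta_j(q_j+\beta_jp_j).
\end{aligned}\tag{2}
$$

Thus $r_j=b-Az_j$. When $A=F'(x)$, we replace the product with a real vector $v\ne0$ by

$$A_h(v)=\frac{\|v\|}{h}\Big(F\big(x+hv/\|v\|\big)-F(x)\Big), \tag{3}$$

and put $A_h(0)=0$. For a complex vector, (3) is applied to the real and imaginary parts. This costs at most two evaluations, and $\|A_h(v)-Av\|\le\gamma h\|v\|/2$.

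In the algorithm, $c_0\ge1$ is the absolute constant of Lemma 3 below.

> **Algorithm 1.** Let $x_0,\mu,\Lambda,\gamma$ be given. For $i=0,1,\dots$, while $F_i:=F(x_i)\ne0$:
>
> 1. Set $\theta_i=4\gamma\|F_i\|/\mu^2$, $\ t=\min(1,1/\theta_i)$, $\ \eta=\min(1,\theta_i)/4$ and $m=16$.
> 2. Draw a new standard complex Gaussian vector $w$. Set
> $$\Gamma=8n+72m^2+\Lambda+\gamma+1/\mu+4/\eta,\qquad h=\Gamma^{-c_0m^4}.$$
> 3. Run at most $2m$ steps of (2), with $b=-F_i/\|F_i\|$ and the products (3) at $x_i$. At the first $j$ with $\|r_j\|\le\eta/2$, stop and set $d=\|F_i\|\operatorname{Re}z_j$. If there is no such $j$, or a division by zero occurs, go to 5.
> 4. If $\|d\|\le5\|F_i\|/(4\mu)$, evaluate $F(x_i+td)$. If its norm is at most $(1-t+2t\eta)\|F_i\|$, set $x_{i+1}=x_i+td$ and pass to the next $i$.
> 5. Double $m$ and return to 2.

We call one execution of steps 2–4 a *trial*. Recurrence (2) needs seven complex vectors: $w,z,r,u,p,q$ and one product, with $u+q$ overwriting $u$. Four real vectors hold $x_i$, $F_i$, an evaluation point and its value. The total is **18 real vectors and a fixed number of scalars**. The arithmetic cost is $O(n)$ per evaluation, and the sequence $(\tau_j)$ is not an input.

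We first treat the linear problem with exact products.

**Theorem 1.** *Let $A$ be a real square matrix with smallest singular value at least $\mu>0$, let $b$ be a real unit vector, and let $w$ be standard complex Gaussian. Almost surely, (2) reaches a zero residual without division by zero. Define later residuals to be zero, and put*

$$R_m=\min_{0\le j\le2m}\|r_j\|,\qquad S_m=\prod_{j=1}^m\frac{\sigma_j(A-I)}{\mu}.$$

*Then*

$$\exp(\mathbb E\ln R_m)\le12\,m^{3/2}S_m^2\qquad(m\ge1), \tag{4}$$

$$\mathbb P\Big(R_m\le\tfrac14\,(100^mS_m)^2\Big)\ge\tfrac34\qquad(m\ge16). \tag{5}$$

**Proof.** Let $\nu$ be the dimension of $\operatorname{span}\{b,Ab,A^2b,\dots\}$. Put $T_0=D_0=1$ and

$$T_j(w)=\det\big(w^TA^{i+l}b\big)_{0\le i,l<j},\qquad D_j(w)=T_j(A^Tw).$$

These are homogeneous polynomials of degree $j$ in $w$. For $1\le j\le\nu$, some $w$ satisfies $w^TA^ib=0$ for $i<j-1$ and $w^TA^{j-1}b=1$. This gives $T_j(w)=\pm1$. Hence, almost surely, $T_j$ and $D_j$ are nonzero for all $j\le\nu$. Define

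$$c_j=T_j/D_j,\qquad g_j=\nabla T_j/T_j,$$

where $\nabla$ is the vector of complex partial derivatives in $w$.

We need two lemmas. The scalar identities in the first are classical [16, 21].

**Lemma 1.** *Almost surely, the first $\nu$ steps of (2) are defined, $r_\nu=0$, and for $0\le j<\nu$,*

$$\alpha_j=\frac{c_{j+1}}{c_j},\qquad \rho_j=c_j^2\,\frac{T_{j+1}}{T_j},\qquad r_j=\rho_j\,(g_{j+1}-g_j). \tag{6}$$

*Proof.* For a polynomial $f(\lambda)$, write $\ell(f)=w^Tf(A)b$. Since $T_j\ne0$, there is a unique monic polynomial $P_j$ of degree $j$ with $\ell(P_jf)=0$ whenever $\deg f<j$. Its coefficients are rational in $w$. The Schur complement formula gives $\ell(P_j^2)=T_{j+1}/T_j$. The same facts hold for the functional $f\mapsto\ell(\lambda f)$, with $D_j$ in place of $T_j$.

Set $\phi_0=\psi_0=1$ and

$$\phi_{j+1}=\phi_j-\alpha_j\lambda\psi_j,\qquad \psi_{j+1}=\phi_{j+1}+\beta_j\psi_j.$$

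Substitution in (2) shows that $r_j,u_j,p_j,q_j$ equal $f(A)b$ with $f=\phi_j^2,\ \phi_j\psi_j,\ \psi_j^2,\ \phi_{j+1}\psi_j$, respectively.

We claim that $\phi_j$ and $\psi_j$ have degree $j$ and leading coefficient $(-1)^jc_j$, and that

$$\ell(\phi_jf)=\ell(\lambda\psi_jf)=0\qquad(\deg f<j).$$

This is clear for $j=0$. If it holds for some $j<\nu$, then

$$\rho_j=c_j^2T_{j+1}/T_j\ne0,\qquad w^TAp_j=c_j^2D_{j+1}/D_j\ne0.$$

So the step is defined and $\alpha_j=c_{j+1}/c_j$, which gives the new leading coefficients. We have $\ell(\phi_{j+1}f)=0$ for $\deg f<j$, and

$$\ell(\phi_{j+1}\psi_j)=\rho_j-\alpha_jw^TAp_j=0.$$

Thus $\ell(\phi_{j+1}f)=0$ for $\deg f\le j$. It follows that $\ell(\lambda\psi_{j+1}f)=0$ for $\deg f<j$, and

$$\ell(\lambda\psi_{j+1}\psi_j)=-\rho_{j+1}/\alpha_j+\beta_j\rho_j/\alpha_j=0.$$

This proves the claim. In particular, $r_j=c_j^2P_j(A)^2b$. By uniqueness, $P_\nu$ is the minimal polynomial of $b$, so $r_\nu=0$.

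Finally, differentiate $T_{j+1}/T_j=w^TP_j(A)^2b$ in a direction $\dot w$. The result is $\dot w^TP_j(A)^2b+2\ell(P_j\dot P_j)$. The second term vanishes because $\deg\dot P_j<j$. Therefore

$$\nabla(T_{j+1}/T_j)=P_j(A)^2b.$$

Dividing by $T_{j+1}/T_j$ gives $g_{j+1}-g_j=r_j/\rho_j$. □

**Lemma 2.** *Let $T\not\equiv0$ be a homogeneous polynomial of degree $j\ge1$ on $\mathbb C^n$. Then $\langle T\rangle:=\exp(\mathbb E\ln|T(w)|)$ is finite and positive, and*

$$\mathbb E\,\frac{\|\nabla T(w)\|}{|T(w)|}\le\sqrt\pi\,j,\qquad \mathbb E\left[\Big(\frac{|T(w)|}{\langle T\rangle}\Big)^{\pm1/j}\right]\le\frac\pi2. \tag{7}$$

*If the singular values of the real matrix $A$ lie in $[\mu,\Lambda]$, then*

$$\mu^j\langle T\rangle\le\langle T\circ A^T\rangle\le\Lambda^j\langle T\rangle. \tag{8}$$

*Proof.* Let $w'$ be an independent copy of $w$. Almost surely we can factor

$$T(yw+y'w')=T(w)\prod_{l=1}^j(y+\zeta_ly').$$

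The law of the $n\times2$ matrix $[w,w']$ is invariant under right multiplication by unitary matrices. Hence the law of a uniformly chosen zero of this binary form is invariant under all rotations of the Riemann sphere. Its density is therefore $\pi^{-1}(1+|\zeta|^2)^{-2}$, and

$$\mathbb E\sum_l|\zeta_l|=j\int_0^\infty\frac{2s^2\,ds}{(1+s^2)^2}=\frac{j\pi}2.$$

Now $\sum_l\zeta_l=w'^T\nabla T(w)/T(w)$. Given $w$, this is a complex Gaussian variable with mean modulus $\frac{\sqrt\pi}2\|\nabla T(w)\|/|T(w)|$. The first inequality in (7) follows.

Also $\prod_l\zeta_l=T(w')/T(w)$. Independence and the arithmetic–geometric mean inequality give

$$\mathbb E|T|^{1/j}\cdot\mathbb E|T|^{-1/j}\le\pi/2.$$

So $\ln|T|$ is integrable. By Jensen's inequality, $\mathbb E|T|^{\pm1/j}\ge\langle T\rangle^{\pm1/j}$, and the second inequality in (7) follows.

The vector $A^Tw$ has covariance $A^TA\succeq\mu^2I$. It therefore has the law of $\mu w+\xi$, where $\xi$ is an independent centered complex Gaussian vector whose law is invariant under multiplication by $e^{\mathrm i\varphi}$. By subharmonicity,

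$$\frac1{2\pi}\int_0^{2\pi}\ln|T(\mu w+e^{\mathrm i\varphi}\xi)|\,d\varphi\ge\ln|T(\mu w)|.$$

Taking expectations gives the left inequality in (8). The right one follows in the same way from $\Lambda^2I\succeq A^TA$. □

We return to the theorem. If $\nu\le2m$, then $R_m=0$ almost surely. So assume $k:=2m+1\le\nu$. The ratios in (6) telescope, and

$$R_m^k\le\prod_{j<k}\|r_j\|=|T_k|\,\prod_{j<k}|c_j|^2\,\prod_{j<k}\|g_{j+1}-g_j\|. \tag{9}$$

We bound the three factors in turn.

*The determinant.* Let $\Pi$ be the real orthogonal projector onto $\operatorname{span}\{b,\dots,A^{2k-2}b\}$, and let $K=\Pi(A-I)\Pi$. Put $W=\|\Pi w\|$, so that $\mathbb EW\le\sqrt{4m+1}$. The change of basis from $\lambda^i$ to $(\lambda-1)^i$ is unit triangular. Hence

$$T_k=\det\big((\Pi w)^TK^{i+l}b\big)_{0\le i,l<k}.$$

Write $\operatorname{vol}$ for the square root of the Hermitian Gram determinant. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

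$$|T_k|\le\operatorname{vol}\big(\Pi w,\dots,(K^T)^{k-1}\Pi w\big)\,\operatorname{vol}\big(b,\dots,K^{k-1}b\big).$$

The matrix $K$ multiplies $j$-dimensional volumes by at most $\sigma_1(K)\cdots\sigma_j(K)\le\mu^jS_j$. So, for every $y$,

$$\operatorname{vol}(y,Ky,\dots,K^jy)\le\|y\|\,\mu^jS_j\operatorname{vol}(y,\dots,K^{j-1}y).$$

The same holds for $K^T$. With $S_0=1$, induction gives

$$|T_k|\le W^k\prod_{j<k}(\mu^jS_j)^2. \tag{10}$$

*The factors $c_j$.* For $1\le j\le\nu$, put

$$Y_j=\big(|T_j|/\langle T_j\rangle\big)^{1/j},\qquad Y_j'=\big(|D_j|/\langle D_j\rangle\big)^{-1/j}.$$

By (8), for any $\Lambda\ge\|A\|$,

$$(Y_jY_j'/\Lambda)^j\le|c_j|\le(Y_jY_j'/\mu)^j. \tag{11}$$

Define $Z>0$ by $Z^{4mk}=\prod_{j=1}^{2m}(Y_jY_j')^{2j}$. The exponents on the right add up to $4mk$, so $Z$ is a weighted geometric mean of the $Y_j$ and $Y_j'$. Thus $\mathbb E\ln Z=0$, and (7) gives $\mathbb EZ\le\pi/2$.

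*The gradients.* Let $G$ be the geometric mean of $\|g_{j+1}-g_j\|$ over $j<k$. By (7),

$$\mathbb EG\le\frac1k\sum_{j<k}\sqrt\pi\,(2j+1)=\sqrt\pi\,k.$$

Since singular values are nonincreasing, $S_{m-i}S_{m+i}\le S_m^2$. Hence $\prod_{j<k}S_j\le S_m^k$. Substituting (10) and (11) in (9), we obtain

$$R_m\le W\,G\,Z^{4m}\,S_m^2. \tag{12}$$

We have $\mathbb EW\,\mathbb EG\le\sqrt{\pi(4m+1)}\,(2m+1)\le12m^{3/2}$. Taking logarithms in (12) and using Jensen's inequality proves (4).

Also $\mathbb E\sqrt{WG}\le(12m^{3/2})^{1/2}$. Markov's inequality gives

$$\mathbb P(WG>4800m^{3/2})+\mathbb P(Z>8)\le\frac1{20}+\frac\pi{16}<\frac14.$$

Outside these events, $R_m\le4800m^{3/2}(64^mS_m)^2$. Since $4800m^{3/2}(0.64)^{2m}\le1/4$ for $m\ge16$, this proves (5). □

We now turn to the nonlinear problem. Assume that $\tau_j<1/100$ for some $j$. This can always be arranged by taking $\tau_j=0$ for $j>n$. For $L\ge1$, define

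$$M(L)=\min\big\{m\ge16:\ 100^m\tau_1\cdots\tau_m\le2^{-L}\big\}. \tag{13}$$

Since $(\tau_j)$ is nonincreasing, the inequality in (13) holds for all $m\ge M(L)$. The function $M$ is nondecreasing, and $M(2L)\le2M(L)$.

**Theorem 2.** *Assume (A1)–(A3) and exact arithmetic. Almost surely, the iterates of Algorithm 1 reach or converge to a root of $F$. For $0<\varepsilon\le\mu^2/(4\gamma)$, let $N(\varepsilon)$ be the number of evaluations used to reach $\|F_i\|\le\varepsilon$, and put $L=\log_2\big(\mu^2/(2\gamma\varepsilon)\big)$. Then*

$$\mathbb EN(\varepsilon)\le1+180\,\theta_0\,M(1)+90\sum_{l=0}^{\lfloor\log_2L\rfloor}M(2^{-l}L). \tag{14}$$

*In particular, for fixed $\mu,\gamma,\theta_0$ and a fixed sequence $\tau_j\to0$,*

$$\mathbb EN(\varepsilon)=o\big(\log(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$

*uniformly in $n$ and $F$.*

**Proof.** We first check that all evaluations lie in $\mathcal D$. An accepted step satisfies $\|F_i\|-\|F_{i+1}\|\ge t\|F_i\|/2$. Consequently

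$$\|x_{i+1}-x_i\|\le\frac5{2\mu}\big(\|F_i\|-\|F_{i+1}\|\big). \tag{15}$$

Moreover $h\le\Gamma^{-3}\le\eta\mu/\gamma\le\|F_i\|/\mu$. Every evaluation in iteration $i$ is thus within $5\|F_i\|/(4\mu)$ of $x_i$. Summing (15) shows that it lies in the ball of (A2).

The next lemma controls the finite differences.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that $(100^mS_m)^2\le\eta$, where $S_m$ is formed with $A=F'(x_i)$. Then, with probability at least $5/8$, a trial with parameter $m$ produces $d$ satisfying*

$$\|F_i+F'(x_i)d\|\le\eta\|F_i\|. \tag{16}$$

*Proof.* Consider first the run with exact products and the same $w$. Let $J$ be the first index with $\|r_J\|\le\eta/4$. Then $J\le\nu$, and (5) gives $J\le2m$ with probability at least $3/4$. We also require

$$\|w\|\le\Gamma,\qquad\|g_j\|\le\Gamma/2,\qquad Y_j^{\pm1}\le\Gamma,\qquad (Y_j')^{\pm1}\le\Gamma$$

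for $1\le j\le\min(2m,\nu)$. By (7) and Markov's inequality, the probability that one of these bounds fails is at most

$$\frac1\Gamma\Big(\sqrt n+\sum_{j=1}^{2m}(2\sqrt\pi\,j+2\pi)\Big)\le\frac{\sqrt n+9m^2}{\Gamma}\le\frac18.$$

We work on the event, of probability at least $5/8$, where they all hold and $J\le2m$.

By (11), $|c_j|^{\pm1}\le\Gamma^{3j}$ for $j\le J$. For $j<J$, (6) then gives

$$|\alpha_j|^{\pm1}\le\Gamma^{12m},\qquad|\rho_j|\ge\|r_j\|/\Gamma\ge\Gamma^{-2}.$$

Bounding volumes by products of column norms gives $|T_{j+1}|\le\|w\|^{j+1}\Lambda^{j(j+1)}\le\Gamma^{(j+1)^2}$. The identity $\prod_{l\le j}\rho_l=T_{j+1}\prod_{l\le j}c_l^2$ now yields $|\rho_j|\le\Gamma^{16m^2}$ for $j<J$. Also $|\rho_J|\le\|w\|\|r_J\|\le\Gamma$.

Thus $\alpha_j$, $\beta_j$ and the reciprocals of the two denominators, $\rho_j$ and $w^TAp_j=\rho_j/\alpha_j$, are bounded by $\Gamma^{O(m^2)}$. All implied constants in this proof are absolute. Each step of (2) multiplies the largest vector norm by at most $\Gamma^{O(m^2)}$. Hence one number $H=\Gamma^{O(m^3)}$, with $H\ge\Gamma^2$, bounds every quantity in the first $J$ steps, including the reciprocals of the denominators.

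These steps consist of $O(m)$ operations. Each is a sum, a multiplication by a scalar, a product with $w^T$, a reciprocal, or a product with $A$. Now replace the products with $A$ by (3). Suppose that all earlier results have error at most $e$, where $h\le e\le1/(2H)$. The next operation is then defined. In the five cases, its error is at most

$$2e,\qquad3He,\qquad He,\qquad2H^2e,\qquad\Lambda e+\gamma h(H+e)/2.$$

Each of these is at most $3H^2e$. Choose $c_0$ so large that $(3H^2)^{O(m)}h=\Gamma^{O(m^4)-c_0m^4}$ is at most $1/(2H)$. By induction, every error is then at most $1/(2H)\le\Gamma^{-2}$.

Since $\Gamma^{-2}\le\eta/4$, the finite difference run stops at some $j\le J$, and the exact residual there has norm at most $3\eta/4$. The computed vector $\tilde z_j$ satisfies

$$\|b-A\tilde z_j\|\le3\eta/4+\Lambda\Gamma^{-2}\le\eta.$$

Taking real parts gives (16). □

A vector $d$ satisfying (16) is accepted. Indeed, $\|d\|\le(1+\eta)\|F_i\|/\mu\le5\|F_i\|/(4\mu)$. Since $t\theta_i=4\eta$, Taylor's formula gives

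$$\|F(x_i+td)\|\le(1-t+t\eta)\|F_i\|+\frac\gamma2t^2\|d\|^2\le(1-t+2t\eta)\|F_i\|.$$

Put $L_i=\max\{1,\log_2(2/\theta_i)\}$. Then $\eta=2^{-L_i-1}\ge2^{-2L_i}$. By (A3), Lemma 3 applies to every trial with $m\ge M(L_i)$.

Let $m_*<2M(L_i)$ be the first such value among $16,32,\dots$. A trial costs at most $8m+1\le9m$ evaluations, and each trial uses an independent $w$. Given the past, the expected cost of iteration $i$ is therefore at most

$$9m_*+\sum_{l\ge0}9\cdot2^lm_*\,(3/8)^l=45m_*\le90M(L_i). \tag{17}$$

In particular, every iteration ends almost surely.

The acceptance test gives

$$\theta_{i+1}\le\theta_i-\tfrac12\quad\text{if }\theta_i>1,\qquad\theta_{i+1}\le\theta_i^2/2\quad\text{if }\theta_i\le1.$$

So $F_i\to0$. By (15), the iterates converge to a root $x_*$, and

$$\|x_i-x_*\|\le5\|F_i\|/(2\mu). \tag{18}$$

At most $2\theta_0$ iterations have $\theta_i>1$, and these have $L_i=1$. Afterwards $L_{i+1}\ge2L_i$, while $1\le L_i<L$ as long as $\|F_i\|>\varepsilon$. Counted backwards from the last one, these values are at most $L,L/2,L/4,\dots$, and there are at most $1+\lfloor\log_2L\rfloor$ of them. These statements hold on every run, so summing (17) proves (14).

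If $\tau_j\to0$, then for each $\delta>0$ there is $C_\delta$ with $M(L)\le\delta L+C_\delta$ for all $L\ge1$. The sum in (14) is then at most $2\delta L+C_\delta(1+\log_2L)$. This proves the last assertion. □

As in the local theory of Broyden's method, decay at the root alone suffices for a close initial point.

**Corollary 1.** *Assume (A1) and (A2), and let $x_*$ be a root in the ball of (A2). Replace (A3) by*

$$\sigma_j(F'(x_*)-I)\le\mu\tau_j/2\quad(j\ge1),\qquad\theta_0\le10^{-5}/P,$$

*where $P=\max_{m\ge0}100^m\tau_1\cdots\tau_m$. Then Theorem 2 holds with $M+1$ in place of $M$.*

**Proof.** On the ball, $\|F'(x)-F'(x_0)\|\le3\mu\theta_0/4<\mu$, so $x_*$ is its only root. Theorem 2, applied with a constant bound on the first $n$ singular values, gives convergence and (18). Therefore

$$\sigma_j(F'(x_i)-I)/\mu\le\tau_j/2+5\theta_i/8\le\max\{\tau_j,\,5\theta_i/4\}.$$

Let $m\ge M(L_i)+1$. If $\tau_{M(L_i)}\ge5\theta_i/4$, then $100^mS_m\le2^{-L_i}$ by (13), since the later factors are at most one. Otherwise,

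$$100^mS_m\le P(125\theta_i)^2\le\theta_i/2=2^{-L_i}.$$

So Lemma 3 applies in both cases, and the count of evaluations proceeds as before. □

Next we show that unlimited memory cannot remove the term $M(L)$. The proof uses the standard technique of revealing a random matrix one query at a time; see [22] and its references.

**Theorem 3.** *Fix $\mu<1<\Lambda$ and a positive nonincreasing sequence $\tau_j\to0$. Let $\varepsilon$ be sufficiently small, $M=M(\log_2(1/\varepsilon))$ and $n\ge M$. Consider any method, possibly randomized and with unlimited memory, that accesses $F$ through at most $M/5$ evaluations. There is an affine $F$ on $\mathbb R^n$ satisfying (A1)–(A3), with $x_0=0$ and $\|F(0)\|=1$, for which the output $\hat x$ has $\|F(\hat x)\|>\varepsilon$ with probability at least $1/2$.*

**Proof.** Put $k=2\lfloor(M-1)/4\rfloor$. Since all $\tau_j$ are positive, $k\to\infty$ as $\varepsilon\to0$. Let $X$ be a $k\times k$ matrix of independent real $N(0,1)$ variables. Set

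$$a=\frac{\mu\tau_k}{3\sqrt k},\qquad A=(I_k-aX)\oplus I_{n-k},\qquad F(x)=Ax-e_1.$$

We have $\|X\|\le3\sqrt k$ with probability at least $1-e^{-k/2}$ [23, Theorem II.13]. On this event, $A-I$ has rank at most $k$ and norm at most $\mu\tau_k$. Thus (A1)–(A3) hold when $k$ is large.

The last $n-k$ components carry no information on $X$, so we may take $n=k$. Fix the random choices of the method and count its output as a final query. For large $k$ there are at most $k/2$ queries. Orthonormalize them successively, adding arbitrary new directions when necessary, to get $v_1,\dots,v_{k/2}$. Revealing $Xv_l$ at step $l$ supplies all the requested information. By Gaussian rotation invariance, $Xv_l$ is a standard Gaussian vector conditionally on the past.

Let $V_l=\operatorname{span}\{Av_1,\dots,Av_l\}$ and $\delta_l=\operatorname{dist}(e_1,V_l)$. Then $\delta_0=1$ and $\|F(\hat x)\|\ge\delta_{k/2}$. Computing in two ways the area spanned by the projections of $e_1$ and $Av_l$ onto $V_{l-1}^\perp$ gives

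$$\delta_l\operatorname{dist}(Av_l,V_{l-1})=\delta_{l-1}\operatorname{dist}(Av_l,V_{l-1}+\mathbb Re_1).$$

Given the past, the last distance is the norm of a shifted Gaussian vector with covariance $a^2I$, in dimension at least $k/2$. A shift does not increase the Gaussian measure of a centered ball. So this distance is less than $a\sqrt k/4$ with probability at most

$$\mathbb P(\chi^2_{k/2}\le k/16)\le(e^{7/8}/8)^{k/4}\le e^{-k/4},$$

by the Chernoff bound. With probability at least $1-e^{-k/2}-\frac k2e^{-k/4}\ge\frac12$, the mapping is therefore admissible and

$$\|F(\hat x)\|\ge\Big(\frac{\mu\tau_k}{12\Lambda}\Big)^{k/2}.$$

For large $k$, we have $(100\tau_k)^2\le\mu\tau_k/(12\Lambda)$ and $100^k\tau_1\cdots\tau_k\le1$. The right side is then at least

$$(100\tau_k)^k\ge100^{2k}\tau_1\cdots\tau_{2k}>\varepsilon,$$

because $16\le2k<M$. Averaging over the random choices of the method gives one admissible $X$ with failure probability at least $1/2$. □

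In the setting of Theorem 3, every method that reaches the accuracy $\varepsilon$ thus needs at least $M(\log_2(1/\varepsilon))/10$ expected evaluations in the worst case. With the other parameters fixed and $\varepsilon\to0$, the bound (14) is within a factor $O(\log\log(1/\varepsilon))$ of this. If moreover

$$\liminf_{L\to\infty}M(2L)/M(L)>1, \tag{19}$$

then the sum in (14) is $O(M(L))$, and Algorithm 1 is optimal up to a constant factor.

## 3. Examples

The following estimates are consequences of the theorems; no numerical experiments are reported. Optimality refers to the worst case over the class (A1)–(A3), with $\mu<1<\Lambda$ and unrestricted dimension.

### Problem 1

Let $\tau_j=cj^{-a}$ with $a,c>0$. Stirling's formula gives $M(L)\sim L/(a\log_2L)$, so (19) holds. The optimal expected number of evaluations is

$$\Theta\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),$$

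both with 18 vectors and with unlimited memory.

Such decay occurs for the convection–diffusion equation tested in [8],

$$-\Delta u+Cu(u_x+u_y)=f,$$

on the unit square with zero boundary values. Take the span of the first $n$ Dirichlet eigenfunctions, with inner product $(u,v)=\int\nabla u\cdot\nabla v$. In orthonormal coordinates, define $F$ by

$$(F(u),\varphi)=(u,\varphi)-\frac C2\int u^2(\varphi_x+\varphi_y)-\int f\varphi.$$

Then $\|(F'(u)-I)v\|\le\sqrt2\,|C|\,\|u\|_{L^4}\|v\|_{L^4}$. Ladyzhenskaya's inequality states that $\|v\|_{L^4}^2\le\sqrt2\,\|v\|_{L^2}\|\nabla v\|_{L^2}$, and the $j$th Dirichlet eigenvalue of the square is at least $4\pi j$. Restricting $v$ to the complement of the first $j-1$ eigenfunctions gives

$$\sigma_j(F'(u)-I)\le|C|\,\|u\|\,j^{-1/4}.$$

Since $F'(u)-I$ is linear in $u$, the Jacobian is $|C|$-Lipschitz. Suppose that the sets $\mathcal D$ are uniformly bounded and that (A1) and (A2) hold with $\mu$ independent of $n$. Then the expected cost is $O(L/\log L)$, uniformly in the discretization.

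### Problem 2

Let $\tau_j=c\exp(-j^a)$ with $a,c>0$. Then $M(L)\sim((1+a)L\ln2)^{1/(1+a)}$, and (19) holds again. Algorithm 1 attains the optimal order

$$\Theta\big((\log(1/\varepsilon))^{1/(1+a)}\big).$$

### Problem 3

Consider the situation that motivates thresholding. Let $\tau_j=\kappa\ge1$ for $j\le q$, where $q\ge1$, and let $\tau_j=\tau\in(0,1/200]$ for $j>q$. Then

$$M(L)\le16+q+\frac{L+q\log_2(100\kappa)}{\log_2(1/(100\tau))}.$$

Theorem 2 gives, with an absolute implied constant,

$$\mathbb EN(\varepsilon)=O\left((1+\theta_0+\log L)\,q\log(2\kappa)+\frac L{\log(1/\tau)}\right).$$

The last term is the cost of an iteration with contraction factor $\tau$. If $q$ singular values exceed $\mu\tau$, approximating the Jacobian to within $\mu\tau$ requires an update matrix of rank at least $q$. In Algorithm 1, the numerical rank $q$ affects only an additive term in the number of evaluations. The bound holds for all admissible $(q,\kappa,\tau)$ at once, so no threshold has to be chosen.

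## 4. Conclusion

Under (A1)–(A3) with singular value bounds tending to zero, dimension-free superlinear convergence does not require growing memory. A randomized method with 18 vectors achieves it in expected evaluation count. For algebraic and exponential decay, unlimited memory can improve the asymptotic worst-case cost by at most a constant factor.

These results assume exact arithmetic and known constants $\mu,\Lambda,\gamma$. The difference step of Lemma 3 is far below machine precision. It is unnecessary when exact directional derivatives are available, but we make no claim about stability under rounding in either case. We also do not settle whether a deterministic secant update with fixed memory can attain the same rates.
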